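# Curvature Scores Identify Semiparametric GLM DAGs without Nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine mechanisms are an obstacle for curvature-based causal discovery, because a node that acts affinely on its child can look like a sink. Song, Park and Park (2026) identify a semiparametric generalized linear model (GLM) DAG when every edge is nonlinear, and show that this condition is necessary for two variables. We give a necessary and sufficient condition for any number of variables. Fix arbitrary conditional families and canonical-parameter functions, subject to a tail condition that counts always satisfy. For almost every choice of an intercept and a gain at each node, the DAG is identifiable among all semiparametric GLM DAGs exactly when it has no edge of two explicit reversible types. For counts, the only obstruction is an affine edge from a source to a child with no other parent. Nonlinear models need no exceptional parameters, so the earlier theorem is included. A refined sink criterion recovers the identifiable DAGs with $O(d^3)$ population score evaluations. For counts we also determine the whole equivalence class, which is obtained by re-rooting certain trees. Finally, deciding identifiability at every parameter value is coNP-hard.

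## 1 Introduction

Sequencing reads, species abundances and other counts are commonly modeled by Poisson regression with the log link or binomial regression with the logit link. In both, the canonical parameter is affine in the predictors. A theory of causal discovery from counts should therefore allow affine edges, alone or mixed with nonlinear ones.

Score-based ordering methods recover a directed acyclic graph (DAG) by deleting sinks one at a time (Rolland et al., 2022). Song et al. (2026) extend this approach to unspecified conditional families through a conditional curvature score (CCS) and an off-diagonal curvature score (OCS). Their main result (Theorem 8 and Corollary 9) assumes that every edge is nonlinear. The sinks are then the nodes with zero CCS, and the DAG is identifiable among nonlinear models. For two variables, they show that nonlinearity is also necessary (their Theorem 6).

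One affine edge puts a model outside this result, and a nonsink can then have zero CCS. We show that the DAG is nevertheless identifiable, apart from two explicit obstructions and a null set of parameters. Deleting a false sink couples its neighbors so that none of them can be deleted later. This rules out competing DAGs, and it can be detected by a local test.

The paper makes three contributions.

- **A multivariate characterization.** We replace nonlinearity by a condition that is necessary and sufficient for almost all intercepts and gains (Theorem 5). It covers continuous, count and mixed data, and mechanisms need not be additive. Competing models need not be nonlinear, faithful or generic.
- **Recovery and the equivalence class.** A local test built from the CCS and OCS finds the true sinks. When no variable ranges over the whole real line, we also list all equivalent DAGs (Theorem 6).
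- **Hardness at exceptional parameters.** Unless P = NP, no efficiently checkable criterion is correct at every parameter value (Theorem 8).

## 2 Background

### 2.1 Related Work

**Score-matching-based causal discovery.** Rolland et al. (2022) find the sinks of nonlinear Gaussian additive noise models from the diagonal of the log-density Hessian. Montagna et al. (2023) read parents from its off-diagonal entries. The two scores, the model class and the bivariate reversal used here are due to Song et al. (2026).

**Count-DAG and GLM identifiability.** Park and Raskutti (2018) and Bodik and Chavez-Demoulin (2025) give sufficient conditions for multivariate identifiability when the conditional families are specified. Deng et al. (2026) study known families with linear predictors, and show that a penalized likelihood selects the sparsest equivalent representations. Mishra and Mitra (2026) orient edges between ordered-logit and exponential-family nodes. In our setting a competitor may choose new families and new mechanisms at every node.

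**Linear and partially linear models.** Linear models with additive noise are treated by Shimizu et al. (2006) and Hoyer et al. (2008). Rothenhäusler et al. (2018) characterize equivalence for additive Gaussian models with both linear and nonlinear edges. These results hold at all parameter values, within narrower classes. Our use of analyticity to exclude cancellations follows the classical argument for generic faithfulness (Meek, 1995). Differencing a cumulant function and applying Marcinkiewicz's theorem is the method behind the Darmois–Skitovich theorem (Kagan et al., 1973).

### 2.2 Notation

Let $G$ be a DAG on $V=\{1,\dots,d\}$, with parent sets $\mathrm{Pa}(j)$ and induced subgraphs $G_R$. A set is *ancestral* if it contains the parents of its members. Each support $\mathcal X_j$ is of one of two kinds:

- an open interval, with Lebesgue measure $\nu_j$;
- a set of at least three consecutive integers that is bounded below, with counting measure $\nu_j$.

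Densities are positive on the product of the supports, and $p_R$ denotes the density of $X_R$. The operator $\mathcal D_j$ is the partial derivative or the forward difference in $x_j$, according to the kind of support.

## 3 Curvature Scores

The CCS of Song et al. is
$$S_j(R)=\mathbb E\big[\operatorname{Var}\{\mathcal D_j^2\log p_R(X_R)\mid X_j\}\big],$$
computed where the differences are defined. Let $\mathcal L_j$ be the vector space of measurable functions that equal
$$\beta(x_j)+x_j\,u(x_{-j})+v(x_{-j})\tag{1}$$
almost everywhere, for some $\beta,u,v$. Summing or integrating twice shows that $S_j(R)=0$ if and only if $\log p_R\in\mathcal L_j$. We take the latter as the meaning of zero CCS when a continuous marginal is not smooth, and write
$$\mathcal Z(R)=\{j\in R:\log p_R\in\mathcal L_j\}.$$

For $j\in\mathcal Z(R)$, the function $u$ in (1) is unique up to an additive constant. Let $N_j(R)$ be the set of coordinates on which it depends. Since $\mathcal D_k\mathcal D_j\log p_R=\mathcal D_ku$, these are the nodes $k$ whose OCS, $\mathbb E|\mathcal D_k\mathcal D_j\log p_R|$, is positive.

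**Definition 1 (Stable node).** A node $j$ is *stable* in $R$ if $j\in\mathcal Z(R)$ and, with $N=N_j(R)$,
$$S_k(N\cup\{j\})=0\ \Longrightarrow\ S_k(N)=0\qquad\text{for all }k\in N.$$

Thus deleting a stable node from its own neighborhood never turns a zero CCS into a positive one.

## 4 Semiparametric GLM DAGs with Affine Edges

**Definition 2 (Song et al., 2026).** A distribution follows a *semiparametric GLM DAG* on $G$ if it factorizes over $G$, with arbitrary source densities, and each other node has conditional density
$$p_j(x_j\mid x_{\mathrm{Pa}(j)})=b_j(x_j)\exp\{x_j\eta_j(x_{\mathrm{Pa}(j)})-A_j(\eta_j(x_{\mathrm{Pa}(j)}))\}.\tag{2}$$
Here $A_j(t)=\log\int b_j(x)e^{tx}\,d\nu_j(x)$, and $\eta_j$ depends on every parent.

For a source, let $b_j$ be its density and put $\eta_j=0$. Write $\Xi_j=\{t:A_j(t)<\infty\}$. Let $\mathcal E(P)$ be the set of all DAGs on which $P$ has such a representation. We call $G$ *identifiable* from $P$ if $\mathcal E(P)=\{G\}$.

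An edge $k\to j$ is *affine* if $\eta_j=a(z)x_k+h(z)$, where $z$ collects the other parents. Otherwise it is *nonlinear*. A node is *Gaussian* if $\mathcal X_j=\mathbb R$ and $b_j$ is a multiple of a normal density, whose variance we denote by $\tau_j^2$.

**Regularity conditions.** As in Song et al., the generating model has $\log b_j$ and $\eta_j$ of class $C^2$ in the continuous coordinates, and $\eta_j$ takes values in $\operatorname{int}\Xi_j$ at each non-source. Competing representations need only be measurable. We add one condition.

**Condition 1.** Every source with an affine outgoing edge has $\operatorname{int}\Xi_j\ne\emptyset$.

This holds for any source whose support is bounded on one side. It is vacuous for nonlinear models.

**Definition 3 (Intercepts and gains).** At each non-source, replace $\eta_j$ by $\alpha_j+\lambda_j\eta_j$. The *intercept* $\alpha_j$ and the *gain* $\lambda_j$ range over
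$$\Theta_j=\{(\alpha,\lambda):\alpha+\lambda\eta_j(x)\in\operatorname{int}\Xi_j\text{ for all }x\}.$$
At each source with $\operatorname{int}\Xi_j\neq\emptyset$, use the density $b_j(x)e^{\alpha_jx-A_j(\alpha_j)}$ with $\alpha_j\in\Theta_j=\Xi_j$. Other sources have no parameter. We write $P_\theta$ for the resulting distribution, where $\theta=(\theta_j)\in\Theta=\prod_j\Theta_j$.

The set $\Theta$ is convex and contains the original model. Its interior is nonempty, because for a non-source $\Theta_j$ contains both $(0,1)$ and $\operatorname{int}\Xi_j\times\{0\}$. Varying $\theta$ with nonzero gains preserves the graph, the families and the shape of each mechanism.

**Definition 4 (Reversible edge).** An affine edge $k\to j$ is *reversible* if one of the following holds.

- **(R1)** Node $k$ is a source and is the only parent of $j$.
- **(R2)** Both nodes are Gaussian, $|a(z)|$ is constant, and there is no other directed path from $k$ to $j$.

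## 5 Curvature Characterization and DAG Identifiability

### 5.1 Multivariate Characterization

**Theorem 5 (Identifiability and sink recovery).** Fix a semiparametric GLM DAG on $G$ that satisfies Condition 1. For Lebesgue-almost every $\theta\in\Theta$, the following hold under $P_\theta$.

1. $G$ is identifiable if and only if it has no reversible edge.
2. If $G$ has no reversible edge, then for every ancestral $R$ and every $j\in R$, node $j$ is a sink of $G_R$ if and only if it is stable in $R$. In that case $N_j(R)=\mathrm{Pa}(j)$.

If every edge is nonlinear, both statements hold for every $\theta$ with nonzero gains, and the stable nodes of an ancestral set are those with $S_j(R)=0$.

Part 1 remains true if competitors must also be regular, since the reversals we construct are regular.

For an example, let $X_1$ be a count source, and take $X_2\mid X_1\sim\mathrm{Poisson}(1+X_1)$ and $X_3\mid X_2\sim\mathrm{Poisson}(e^{-X_2})$. Nodes 2 and 3 both have zero CCS for every $\theta$, so the CCS alone cannot choose between them. Integrating out $X_2$ leaves a term $B(\alpha_2+\lambda_2\eta_2(x_1)-\lambda_3x_3)$ in the log-density, where $B$ is a new log-partition function. If node 1 or node 3 could be deleted next on a set of parameters of positive measure, then $B$ would satisfy a linear difference equation. We show that no count distribution satisfies it. Appendix B carries out this argument in general.

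### 5.2 The Equivalence Class

Call the model *one-sided* if no $\mathcal X_j$ equals $\mathbb R$. This includes all count models, and models that mix counts with positive continuous variables.

For a source $s$, let $T_s$ consist of $s$ and all nodes reached from $s$ along affine edges whose heads have exactly one parent. These sets span disjoint directed trees. A *re-rooting* of $G$ chooses one node $t_s\in T_s$ for each source $s$ and reverses the path from $s$ to $t_s$.

**Theorem 6 (Equivalence class).** In a one-sided model, for almost every $\theta$, the set $\mathcal E(P_\theta)$ consists exactly of the re-rootings of $G$. In particular,
$$|\mathcal E(P_\theta)|=\prod_{s\text{ source}}|T_s|.$$
Every run of Algorithm 1 below returns one of these DAGs, and the others are its re-rootings.

The skeleton, and the direction of every edge outside the trees, are therefore identified. The following special case has no nonlinear edge at all.

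**Corollary 7 (Canonical links).** Consider a count DAG whose non-sources follow log-linear Poisson or logistic binomial regressions. For almost all intercepts and gains, it is identifiable without knowledge of the families or links if and only if no source is the only parent of one of its children.

## 6 Recovery Algorithm

**Algorithm 1.** Start with $R=V$. While $R\neq\emptyset$, choose any stable node $j$ of $R$, assign it the parents $N_j(R)$, and delete it from $R$.

Each round tests $O(d^2)$ scores for being zero, so the algorithm uses $O(d^3)$ population CCS and OCS evaluations. By Theorem 5, for almost every $\theta$ it returns $G$ whenever $G$ is identifiable.

## 7 Exceptional Parameters

**The null set can be nonempty.** On $\mathbb N_0^3$, let
$$p(x)\propto\frac{(1+x_2)^{x_3}\,2^{-x_1x_3}}{x_1!\,x_2!\,x_3!}.$$
Then $X_2\mid X_1\sim\mathrm{Poisson}(\exp(2^{-X_1}))$ and $X_3\mid X_1,X_2\sim\mathrm{Poisson}((1+X_2)2^{-X_1})$. This complete DAG has no reversible edge. However, $X_1\mid X_2,X_3\sim\mathrm{Poisson}(2^{-X_3})$, and $X_3\mid X_2$ has the form (2) with base $\exp(2^{-x_3})/x_3!$. Hence the chain $2\to3\to1$ also represents $p$.

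**Condition 1 cannot be dropped.** Let $X$ be a standard Cauchy source, $Z$ a count source, and $Y\mid X,Z\sim\mathcal N(\alpha+\lambda(-1)^ZX,1)$. No edge is reversible. For all parameters, $Y$ is independent of $Z$, and $X\mid Y,Z$ has the form (2) with base $e^{-\lambda^2x^2/2}/(1+x^2)$. Thus $Y\to X\leftarrow Z$ is a second representation.

The exceptional parameters are also hard to recognize.

**Theorem 8 (Hardness).** Deciding whether a given semiparametric GLM DAG is identifiable is coNP-hard. This holds for count models without reversible edges in which one source $Z$ is uniform on a finite set and all other variables take values in $\{0,1,2\}$. Each non-source can be taken binomial with $\eta_j=x_{c_j(z)}\log2$, where the index $c_j(z)$ is given by a table.

The reduction lets the graph structure vary with a context variable. Tikka et al. (2019) used context-specific structure to prove hardness of a different problem, the identification of causal effects.

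## 8 Conclusion

For almost all intercepts and gains, two local patterns account for every failure of identifiability in semiparametric GLM DAGs, and curvature scores recover the graph in all other cases. The results concern population quantities. Finite-sample guarantees for the stability test remain open, as does a description of the whole equivalence class when some variables range over $\mathbb R$.

## A Auxiliary Results

We use three classical facts.

- **(C1)** A real-analytic function on a connected open set is constant if it is constant on a set of positive measure.
- **(C2)** If the log-Laplace transform of a nondegenerate positive measure is a polynomial on an open interval, the measure is a multiple of a Gaussian law. This is the theorem of Marcinkiewicz (1939), applied to an exponential tilt.
- **(C3)** A positive measure is determined by its Laplace transform on an open interval of convergence. The transform has no analytic continuation across a finite endpoint of its interval of convergence (Widder, 1941, Chapters II and VI).

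Unless stated otherwise, $\theta$ is interior to $\Theta$ and has nonzero gains. This discards a null set.

### A.1 Eliminations and Contrasts

An *elimination* deletes all nodes one at a time, each from a remaining set $R$ with $j\in\mathcal Z(R)$, and gives $j$ the parents $N_j(R)$. Normalizing (1) shows that $j\in\mathcal Z(R)$ exactly when $X_j\mid X_{R\setminus\{j\}}$ has the form (2), with a possibly constant canonical parameter. Hence $\mathcal E(P)$ is the set of DAGs produced by eliminations.

Put $(w_0,w_1,w_2)=(1,-2,1)$. A *$k$-contrast* of a function $f$ is a number
$$\sum_{l=0}^2w_l\{f(x^l,z)-f(x^l,z')\},$$
where $x^0<x^1<x^2$ are equally spaced points of $\mathcal X_k$, and the *contexts* $z,z'$ are values of the other coordinates. A continuous $f\in\mathcal L_k$ has all $k$-contrasts equal to zero. This holds almost everywhere by (1), and then everywhere by continuity.

**Lemma 9.** The set $E_{k,R}=\{\theta:k\in\mathcal Z(R)\}$ is Borel. Fix all parameters except a block $\vartheta$, and suppose that $\log p_R=\Psi_\vartheta+f$, with $\Psi_\vartheta$ continuous in $x$ and $f$ free of $\vartheta$. Then each $k$-contrast of $\Psi_\vartheta$ is constant on the $\vartheta$-section of $E_{k,R}$.

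*Proof.* A measurable $g$ lies in $\mathcal L_k$ if and only if the second divided difference of $g(\cdot,z)-g(\cdot,z')$ at $x^0,x^1,x^2$ vanishes for almost all distinct $x^0,x^1,x^2$ and almost all $z,z'$. For sufficiency, fix suitable $x^0,x^1,z'$ by Fubini's theorem and solve for $g(x^2,z)$. Since $p_R$ is jointly measurable in $(\theta,x)$, Tonelli's theorem shows that $E_{k,R}$ is Borel.

If $\vartheta$ and $\vartheta'$ lie in the section, then $\Psi_\vartheta-\Psi_{\vartheta'}$ is a continuous member of $\mathcal L_k$, so its contrasts vanish. ∎

### A.2 Difference Equations for Log-Partition Functions

Write $\Delta_\rho f(t)=f(t+\rho)-f(t)$. Call a continuous $f:\mathbb R\to\mathbb R$ *resonant* if it has polynomial growth and its distributional Fourier transform $\widehat f$ has locally finite support. Resonant functions form a vector space.

**Lemma 10.** Let $B$ be the log-Laplace transform of a nondegenerate positive measure, and let $J$ be the interior of its domain.

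- (a) A resonant function with a finite limit at $+\infty$ or at $-\infty$ is constant.
- (b) Suppose $\Delta_{\rho_1}\cdots\Delta_{\rho_r}B^{(n)}=0$ on a nonempty open interval, with all $\rho_l\ne0$ and all arguments in $J$. Then $J=\mathbb R$ and $B$ is resonant.
- (c) If $B$ is resonant, the support of the measure is unbounded on both sides.

*Proof.* (a) Subtract the limit from the function $f$. Let $\varphi$ be a Schwartz function with $\widehat\varphi$ compactly supported. Then $f*\varphi$ has finite Fourier support, so it is a finite sum $\sum_lP_l(t)e^{\mathrm i\xi_lt}$ with polynomials $P_l$. By dominated convergence it tends to zero at the same end as $f$. If it were nonzero, the coefficient of its highest power of $t$ would be a nonzero trigonometric sum tending to zero. Such a sum has positive mean square, a contradiction. Thus $\widehat f\,\widehat\varphi=0$ for all such $\varphi$, and $f=0$.

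(b) By analyticity, the equation holds whenever its arguments lie in $J$. Solving it for the term with the largest or the smallest argument continues $B$ across any finite endpoint of $J$. By (C3), $J=\mathbb R$. A continuous $g$ has polynomial growth if $\Delta_\rho g$ does, so $B$ has polynomial growth. Finally, $\widehat B$ is annihilated by $\xi^n\prod_l(e^{\mathrm i\rho_l\xi}-1)$, whose zero set is locally finite.

(c) Convexity gives $\Delta_1B(t-1)\le B'(t)\le\Delta_1B(t)$, so $B'$ is resonant. It is the mean of the tilted law, and it is strictly increasing. If the support were bounded on one side, $B'$ would have a finite limit at one end, contradicting (a). ∎

### A.3 Flat Edges

Call an affine edge $k\to j$, with $\eta_j=a(z)x_k+h(z)$, *flat* if it has one of the following types. We assign the first type that applies.

- **(F1)** Node $k$ is the only parent of $j$.
- **(F2)** Node $j$ is Gaussian and $|a|$ is constant.
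- **(F3)** $\mathcal X_k=\{x^*-1,x^*,x^*+1\}$, and both $|a|$ and $\eta_j(x^*,\cdot)$ are constant.

For a flat edge, direct expansion gives
$$\log p_j=x_kW_j(x_j,z)-\phi_j(x_k)+\text{terms free of }x_k,\tag{3}$$
so $\log p_j\in\mathcal L_k$. With $(\alpha,\lambda)=\theta_j$ and $t^*=\alpha+\lambda\eta_j(x^*,\cdot)$, the terms are as follows.

| Type | $W_j$ | $\phi_j(x)$ |
|---|---|---|
| (F1) | $\lambda ax_j$ | $A_j(\alpha+\lambda ax+\lambda h)$ |
| (F2) | $\lambda a\{x_j-A_j'(\alpha+\lambda h)\}$ | $\tau_j^2\lambda^2a^2x^2/2$ |
| (F3) | $\lambda ax_j-\frac12\{A_j(t^*+\lambda a)-A_j(t^*-\lambda a)\}$ | $\frac12\sum_\pm A_j(t^*\pm\lambda a(x-x^*))$ |

In each case $\phi_j$ is free of $z$. The function $W_j$ is analytic in $\theta_j$ and vanishes at $\lambda=0$.

**Lemma 11.**

- (a) If $k\to j$ is not flat, some $k$-contrast of $\log p_j$ is a nonconstant analytic function on $\operatorname{int}\Theta_j$.
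- (b) If $k\to j$ is flat, $i$ is another parent of $j$, and $y\in\mathcal X_j$, then $W_j(y,\cdot)$ depends on $x_i$ for some $\theta_j$.

*Proof.* (a) A contrast involves finitely many values of $\eta_j$. It is therefore analytic on an open convex set containing $\Theta_j$, and it vanishes on $\operatorname{int}\Xi_j\times\{0\}$. Suppose that all contrasts are constant, and hence zero.

Contexts that differ only in $x_j$ show that the second differences of $\eta_j$ in $x_k$ vanish. Thus the edge is affine. The remaining contrasts give $\int A_j(\alpha+\lambda t)\,d\mu(t)=0$, where
$$\mu=\sum_lw_l\big(\delta_{\eta_j(x^l,z)}-\delta_{\eta_j(x^l,z')}\big).$$
Differentiating $n$ times at $\lambda=0$ gives $A_j^{(n)}(\alpha)\int t^n\,d\mu=0$. For $n=2$ this says $a(z)^2=a(z')^2$, so $|a|$ is a nonzero constant. If $j$ is Gaussian, the edge is flat.

Otherwise no derivative of $A_j$ vanishes identically, by (C2). All moments of $\mu$ then vanish, so $\mu=0$. Comparing the atoms of weight $-2$ in the two contexts gives $\eta_j(x^1,z)=\eta_j(x^1,z')$ at every midpoint $x^1$. If $\mathcal X_k$ has two midpoints, $\eta_j$ is free of $z$, which is (F1). If it has only one, (F3) holds.

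(b) The type is (F2) or (F3), so $W_j(y,z)=\lambda a(z)\{y-A_j'(\alpha)\}+O(\lambda^2)$. This proves the claim if $a$ depends on $x_i$. If it does not, the type is (F2) and $h$ depends on $x_i$. An increment of $W_j$ in $x_i$ is then $-\tau_j^2\lambda^2a$ times the increment of $h$. ∎

### A.4 Reachable Sets

A node $m\in R$ is *pendant* if it is a source of $G_R$ with exactly one child in $R$, and the edge to that child has type (F1). In a one-sided model, call $R$ *reachable* if it arises from $V$ by repeatedly deleting a sink or a pendant node. In any other model, reachable means ancestral.

Each node of a reachable set is either *intact*, with all its parents in $R$, or an *orphan*, whose only parent was deleted as a pendant node. Moreover,
$$p_R=\prod_{j\text{ intact}}p_j(x_j\mid x_{\mathrm{Pa}(j)})\prod_{j\text{ orphan}}p_{\{j\}}(x_j).\tag{4}$$
An orphan and its ancestors form a path of (F1) edges starting at a source of $G$. This path meets $R$ only in the orphan, and the paths of distinct orphans are disjoint.

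These claims follow by induction. Deleting a sink removes its factor. Deleting a pendant node $m$ with child $c$ replaces $p_{\{m\}}p_c$ by $p_{\{c\}}$ and extends the path of $m$ by $c$. In particular, different factors in (4) involve disjoint sets of parameters.

## B Deleting a False Sink

Call $(R,m)$ a *trap* if all of the following hold:

- $R$ is reachable, and $m\in R$ is neither a sink of $G_R$ nor pendant;
- every edge out of $m$ in $G_R$ is flat;
- $m$ and its children in $R$ are not all Gaussian.

Its *blanket* $N$ consists of the parents of $m$, the children of $m$, and the other parents of those children, all taken in $G_R$. Since $m$ is not pendant, $|N|\ge2$.

**Proposition 12.** Let $(R,m)$ be a trap with blanket $N$. For almost every $\theta$, we have $N_m(R)=N$, and
$$N\cap\mathcal Z(R')=\emptyset\qquad\text{whenever }N\subseteq R'\subseteq R\setminus\{m\}.$$

*Proof.* Fix $i\in N$ and such a set $R'$. Below, "child" means a child of $m$ in $R$, and its type is that of its edge from $m$. Summing the terms in (3) over the children, put $W=\sum_cW_c$ and $\phi=\sum_c\phi_c$. Define
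$$\widetilde b=b_me^{-\phi},\qquad B(t)=\log\int\widetilde b(x)e^{tx}\,d\nu_m(x),\qquad U=\lambda_m\eta_m+W.$$
The term $\lambda_m\eta_m$ is omitted throughout if $m$ is a source of $G_R$. The function $U$ depends only on $x_N$, and it is the coefficient $u$ in (1) for $\log p_R$ and node $m$. The function $B$ does not involve $\theta_m$.

**Step 1: Dependence of $U$ on the blanket.** If $i$ is a child and all children have type (F1), put $c=i$. Otherwise let $c$ be the last child in a causal order. No other child has $c$ as a parent, so
$$U=\gamma\sigma x_c+U_0,$$
where $\gamma\ne0$ is constant, and $\sigma\in\{\pm1\}$ and $U_0$ are free of $x_c$. Fix $y$ and $\epsilon>0$ with $y,y\pm\epsilon\in\mathcal X_c$.

For $k\in N\setminus\{c\}$, a *$k$-pair* consists of points $x,x'\in\mathcal X_N$ that differ only in coordinate $k$, with $x_c=x'_c=y$ and with $x_k,x'_k$ in a common equally spaced triple. Any function that depends on $x_k$ when $x_c=y$ separates some $k$-pair. For suitable parameters, one summand of $U$ does so:

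- $\lambda_m\eta_m$, if $k$ is a parent of $m$;
- $W_k$, if $k$ is a child;
- $W_{c'}$, if $k$ is another parent of a child $c'$, by Lemma 11(b).

Fix such a pair and put $\rho_k=U(x)-U(x')$. Its summands are analytic in separate parameter blocks, and each vanishes at zero gain. Hence $\rho_k$ is nonconstant, and it is nonzero almost everywhere by (C1). This proves that $N_m(R)=N$ almost everywhere.

From now on take $k=i$ if $i\neq c$, and any $k\in N\setminus\{c\}$ otherwise. Write $\rho=\rho_k$.

**Step 2: Reduction to constant contrasts.** Assume until Step 5 that $m$ is intact. If it is a source, Condition 1 provides the parameter $\alpha_m$.

For any node $j$, any $v\in\mathcal X_j$ and any $t$,
$$e^{A_j(t)-vt}\ge\min\Big\{\int_{x\ge v}b_j\,d\nu_j,\ \int_{x\le v}b_j\,d\nu_j\Big\}>0.$$
For fixed $x_N$, the function $x_m\mapsto e^{x_mW-\phi(x_m)}$ is proportional to the product of the child densities, so it is bounded. Thus $B(\alpha_m+U)<\infty$. Since $\alpha_m$ can be varied, $\alpha_m+U$ is interior to the domain of $B$.

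Integrating (4), first over $x_m$ and then over the other coordinates outside $R'$, gives
$$\log p_{R'}=\Psi+f,\qquad\Psi=B(\alpha_m+U)-A_m(\alpha_m+\lambda_m\eta_m),$$
with $f$ free of $\theta_m$.

Let $D$ be the Borel set of values of the other parameters for which the $\theta_m$-section of $E_{i,R'}$ has positive measure. By Fubini's theorem it suffices to show that $D$ is null. After removing a null set, we may assume that at each point of $D$ we have $\rho\ne0$ for almost all $\theta_m$. By Lemma 9 and (C1), at each point of $D$,
$$\text{every $i$-contrast of $\Psi$ is constant in }\theta_m.\tag{5}$$
The term $A_m$ is free of $x_c$, so it cancels from every contrast used below.

**Step 3: Condition (5) makes $B$ resonant.**

*Case I: $i=c$.* Use the triple $y-\epsilon,y,y+\epsilon$, with contexts given by the $k$-pair. The sign $\sigma$ has no effect because the weights are symmetric. Differentiating in $\alpha_m$ gives, on an interval,
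$$\Delta_\rho\Delta_{\gamma\epsilon}^2B'=0.\tag{6}$$
Lemma 10(b) applies.

*Case II: $i\ne c$ and all children have type (F1).* Then $i$ is a parent of $m$, and $W$ is free of $x_i$. Use a triple containing the $i$-pair, with contexts that differ only by $x_c=y+\epsilon$ versus $x_c=y$. The contrast is $\sum_lw_lF(\alpha_m+\lambda_me_l)$. Here $F$ is a translate of $\pm\Delta_{\gamma\epsilon}B$, and the values $e_l$ of $\eta_m$ are not all equal.

By analyticity, this contrast is constant on the open convex set where its arguments are interior to the domain of $B$. That set meets the line $\lambda_m=0$. Differentiating there gives $F'\sum_lw_le_l=0$ and $F''\sum_lw_le_l^2=0$ on an interval. If both sums vanished, the $e_l$ would be equal. Hence $F''=0$, that is,
$$\Delta_{\gamma\epsilon}B''=0.\tag{7}$$
Again Lemma 10(b) applies.

*Case III: $i\neq c$ and some child has type (F2) or (F3).* If a child has type (F3), then $\mathcal X_m$ is finite. Otherwise $\phi$ is a positive quadratic plus convex functions, and each of the latter has an affine lower bound. In both situations $B$ is finite on $\mathbb R$ and $B(t)=O(1+t^2)$, because some tilt of $b_m$ is integrable.

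Choose the contrast as in Case II. Let $u_l$ and $\sigma_l$ be the values of $U$ and $\sigma$ along the triple at $x_c=y$, and put $v_l=u_l+\gamma\sigma_l\epsilon$. The $u_l$ are not all equal, since two of them differ by $\rho$. Differentiating in $\alpha_m$ gives
$$\sum_lw_l\{B'(t+v_l)-B'(t+u_l)\}=0\qquad(t\in\mathbb R).\tag{8}$$
The measure $\sum_lw_l(\delta_{v_l}-\delta_{u_l})$ is nonzero. Otherwise
$$\delta_{v_0}+\delta_{v_2}+2\delta_{u_1}=\delta_{u_0}+\delta_{u_2}+2\delta_{v_1},$$
and $v_1\ne u_1$ would force $u_0=u_1=u_2$. Thus $\widehat B$ is annihilated by a nonzero entire function, and $B$ is resonant.

**Step 4: The set $D$ is null.**

*(a) $\mathcal X_m\neq\mathbb R$.* Lemma 10(c) shows that $D$ is empty. This is the only case needed for count data.

*(b) $\mathcal X_m=\mathbb R$ and some child $j$ is a count.* This child has type (F1). Hold the other parameters fixed, and suppose that two values $\alpha<\alpha'$ of $\alpha_j$ give resonant functions $B_1$ and $B_2$. The ratio of the corresponding bases is
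$$q(x)=\frac{\widetilde b_2(x)}{\widetilde b_1(x)}=\exp\Big\{-\int_\alpha^{\alpha'}A_j'(t+\lambda_j\eta_j(x))\,dt\Big\}.$$
The mean $A_j'$ is strictly increasing and bounded below. So $q$ is nonconstant and bounded, and has a positive limit at one end of $\mathbb R$.

Now $e^{B_2(t)-B_1(t)}$ is the mean of $q$ under the law proportional to $\widetilde b_1(x)e^{tx}$. This law escapes to $\pm\infty$ as $t\to\pm\infty$, so $B_2-B_1$ has a finite limit at one end. By Lemma 10(a) it is constant. Then $q$ is constant by (C3), a contradiction. Each $\alpha_j$-section of $D$ therefore has at most one point.

*(c) $\mathcal X_m=\mathbb R$ and all children are continuous.* Put $K=-(\log\widetilde b)''$. We first show that $K$ is nonconstant for almost all parameters. If all children are Gaussian, then $\phi''$ is constant and $m$ is not Gaussian, so the claim holds. Otherwise a non-Gaussian child $j$ has type (F1), and
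$$\phi_j''(1)-\phi_j''(0)=\lambda_j^3a^3A_j'''(\alpha_j)+O(\lambda_j^4).$$
By (C2) this is a nonconstant analytic function of $\theta_j$, so $K(1)\ne K(0)$ almost everywhere. We may thus assume on $D$ that $K$, and hence $B''$, is nonconstant.

Since $X_c$ is continuous, (6)–(8) hold for all small $\epsilon>0$. Case II is then impossible, because (7) would make $B''$ constant. In Case I, dividing (6) by $\epsilon^2$ and letting $\epsilon\to0$ gives $\Delta_\rho B'''=0$. Hence $\Delta_\rho^2B''=0$.

In Case III, differentiating (8) twice at $\epsilon=0$ gives $\sum_lw_lB'''(t+u_l)=0$. On the support of $\widehat B$ we therefore have $e^{\mathrm i\xi u_0}+e^{\mathrm i\xi u_2}=2e^{\mathrm i\xi u_1}$. This forces the three exponentials to agree, so $e^{\mathrm i\xi\rho}=1$ there. A tempered distribution has finite order, and thus $\Delta_\rho^rB'=0$ for some $r$. So $n\mapsto B'(t+n\rho)$ is a polynomial on $\mathbb Z$ for each $t$. Convexity and quadratic growth give $B'(t)=O(1+|t|)$, so this polynomial is affine. Again $\Delta_\rho^2B''=0$.

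In both cases $n\mapsto B''(t+n\rho)$ is affine and positive on $\mathbb Z$, so it is constant. Thus $\rho$ is a period of $B''$.

This conclusion holds for every $k$-pair and every interior $\theta_m$. If $X_k$ were continuous, or if $\eta_m(x)\ne\eta_m(x')$, then moving the pair or $\lambda_m$ would give an interval of periods. That is impossible, since $B''$ is nonconstant. So $X_k$ is a count, $k$ is not a child, and
$$\rho=\sum_{j\text{ of type (F2)}}\{W_j(x)-W_j(x')\}.\tag{9}$$
This is a polynomial without constant term in the parameters of the (F2) children. At least one such child exists, since $\rho\neq0$.

Periodicity gives $B(t+\rho)=B(t)+\ell t+v$ for constants $\ell\ne0$ and $v$. By (C3), $e^{\rho x}\widetilde b(x)=e^v\widetilde b(x-\ell)$. Differentiating the logarithm gives
$$\rho=\int_{x-\ell}^xK(t)\,dt\qquad\text{for all }x,$$
so $K$ has period $\ell$.

Now fix all parameters except those of the (F2) children. Write $K=K^*+\sum_j\tau_j^2a_j^2\lambda_j^2$, where the sum runs over these children and $a_j^2$ is the squared slope of $m\to j$. Here $K^*=-(\log b^*)''$, and $b^*$ is $b_m$ times the factors $e^{-\phi_j}$ of the (F1) children. If this section of $D$ is nonempty, the fixed function $K^*$ is continuous, nonconstant and periodic. Let $\ell_0$ be its least positive period and $\kappa$ its mean. Then $\log b^*(x)=-\kappa x^2/2+\kappa'x+O(1)$ for some $\kappa'$. Some tilt of $b^*$ is integrable, so $\kappa>0$. Every point of the section satisfies
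$$\rho=n\ell_0\Big(\kappa+\sum_j\tau_j^2a_j^2\lambda_j^2\Big)\qquad\text{for some }n\in\mathbb Z\setminus\{0\}.$$
By (9), the two sides are polynomials with different constant terms. The section thus lies in a countable union of null sets, and $D$ is null.

**Step 5: Orphans.** Suppose $m$ is an orphan, so that the model is one-sided. Let $o_0\to\dots\to o_r=m$ be its path. Fix the gains on the path and all parameters off the path, with $\rho\neq0$. By (4),
$$\log p_{R'}=\log\mathbb E\big[e^{X_mW(x_N)-\phi(X_m)}\big]+f,\tag{10}$$
where the expectation is over the marginal law of $X_m$, and $f$ is free of the parameters on the path.

Steps 3 and 4(a), applied as though $m$ were a source with base $b_m$, show that some $i$-contrast of $B(\beta+W)$ is nonconstant in $\beta\in\operatorname{int}\Xi_m$. Apply this contrast to the first term of (10). Let $F_n(\beta,\alpha_{o_{n+1}},\dots,\alpha_{o_r})$ be its value when the chain is started at $o_n$ with density proportional to $b_{o_n}(x)e^{\beta x}$. The integrand in (10) is bounded, as in Step 2, so $F_n$ is analytic in $\beta$.

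We show by backward induction that every level set of $F_n$ is null. For $n=r$ this follows from (C1). For $n<r$, let $\beta$ tend to $-\infty$ or $+\infty$ so that the starting law converges to the point mass at a finite endpoint $e$ of $\mathcal X_{o_n}$. With $j=o_{n+1}$,
$$F_n(\beta,\alpha_j,\dots,\alpha_{o_r})\longrightarrow F_{n+1}\big(\alpha_j+\lambda_j\eta_j(e),\alpha_{o_{n+2}},\dots,\alpha_{o_r}\big).$$
The limiting canonical parameter lies in $\operatorname{int}\Xi_j$ because $\theta_j$ is interior. By induction, the limit differs from any given constant for almost all intercepts. For these intercepts, (C1) shows that $F_n$ takes that value only on a null set of $\beta$. This completes the induction.

By Lemma 9, the section of $E_{i,R'}$ in the intercepts of the path lies in one level set of $F_0$. It is therefore null. There are finitely many pairs $(i,R')$, so the proposition follows. ∎

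## C Proofs for Section 5

Consider the following two properties of $\theta$.

- **(G1)** For every nonflat edge $k\to j$, we have $k\notin\mathcal Z(R)$ when $R=\{j\}\cup\mathrm{Pa}(j)$, and also when $R$ is reachable and contains $k$ and $j$.
- **(G2)** The conclusion of Proposition 12 holds for every trap.

For the sets in (G1), $\log p_R-\log p_j$ is free of $\theta_j$. Lemmas 9 and 11(a), with (C1) and Fubini's theorem, show that (G1) holds almost everywhere. So does (G2).

Fix $\theta$ with both properties. We record three consequences for a reachable set $R$.

**(P1) Every sink $j$ of $G_R$ is stable, and $N_j(R)$ is its parent set in $G_R$.** Formula (4) gives $j\in\mathcal Z(R)$ and identifies $N=N_j(R)$. If $N\neq\emptyset$, then $N=\mathrm{Pa}(j)$. Let $k\in N$ belong to $\mathcal Z(N\cup\{j\})$. By (G1), the edge $k\to j$ is flat. Then (3) gives $\log p_N=\log p_{N\cup\{j\}}-\log p_j\in\mathcal L_k$.

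**(P2) If $(R,m)$ is a trap, then $m$ is not stable in $R$, and no elimination deletes $m$ from $R$.** Let $N$ be the blanket, which equals $N_m(R)$ by (G2). Let $c$ be the last child of $m$ in $R$, in a causal order. All other members of $N\cup\{m\}$ precede $c$, and they include its parents. Hence $c\in\mathcal Z(N\cup\{m\})$, whereas $c\notin\mathcal Z(N)$ by (G2). For the second claim, the first member of $N$ deleted after $m$ would contradict (G2).

**(P3) Let $m\in\mathcal Z(R)$ be a nonsink such that $(R,m)$ is not a trap. Then $m$ is pendant, or $m$ and its children in $R$ are all Gaussian and are joined by flat edges.** This follows from (G1) and the definition of a trap.

### C.1 Proof of Theorem 5

*(I) Sufficiency and sink recovery.* Suppose $G$ has no reversible edge, and let $R$ be ancestral. A pendant node of $R$ would give an edge of type (R1). In the Gaussian alternative of (P3), consider the first child of $m$ in $R$, in a causal order. Any other directed path from $m$ to it would lie in $R$ and pass through an earlier child. So the edge to it would have type (R2).

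Hence every nonsink in $\mathcal Z(R)$ forms a trap with $R$, and part 2 follows from (P1) and (P2). By (P2) and induction, every elimination deletes only sinks. By (P1) it produces $G$. Thus $\mathcal E(P_\theta)=\{G\}$.

*(II) Necessity.* For an edge $k\to j$ of type (R1), we use the reversal of Song et al. For some function $g$ and some $\gamma\neq0$,
$$p_k(x_k)\,p_j(x_j\mid x_k)=b_k(x_k)e^{-\phi_j(x_k)}\,e^{x_k(\alpha_k+\gamma x_j)}\,g(x_j).$$
So $X_k\mid X_j$ has the form (2) with an affine canonical parameter. Making $j$ a source and keeping all other factors gives a second DAG. The new canonical parameter is interior, by the argument of Step 2 in Appendix B, so this representation is regular.

For an edge of type (R2), we use Gaussian arc reversal (Shachter and Kenley, 1989). Contracting the edge creates no cycle, so some causal order places $j$ immediately after $k$. Given the predecessors $z$ of $k$, the pair $(X_k,X_j)$ is bivariate normal. Its variances are constant, and its covariance has a constant nonzero absolute value. Thus $X_j\mid z$ and $X_k\mid X_j,z$ are normal with constant variances, and the mean of the latter depends on $X_j$. Exchanging $k$ and $j$ in the order gives a regular representation containing $j\to k$.

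*(III) Nonlinear models.* Suppose every edge is nonlinear, and take any $\theta\in\Theta$ with nonzero gains. There are no flat edges, so there are no traps and every reachable set is ancestral. It remains to check (G1), for which we use the argument of Song et al.

Let $R$ and $k$ be as in (G1), and let $c$ be the last child of $k$ in $R$. Changing $x_c$ from $y'$ to $y$ changes $\log p_R$ by $\lambda_c(y-y')\eta_c$, plus terms free of $x_k$. If $k\in\mathcal Z(R)$, this change is affine in $x_k$ almost everywhere. By continuity $k\to c$ would be affine, a contradiction. So (G1) holds, only sinks have zero CCS, and part (I) applies. ∎

### C.2 Proofs of Theorem 6 and Corollary 7

A one-sided model satisfies Condition 1 and has no Gaussian node. By (P2), (P3) and induction, every elimination deletes only sinks and pendant nodes, and all its remaining sets are reachable.

For each source $s$, the members of $T_s$ deleted as pendant nodes are therefore $o_0,\dots,o_{r-1}$, for some path $s=o_0\to\dots\to o_r$ in $T_s$ with $r\ge0$. Each of these nodes $o_n$ receives the single parent $o_{n+1}$. The node $o_r$ is deleted as a sink and receives no parent. Every node outside these paths is deleted as an intact sink and keeps its parents. The resulting DAG is a re-rooting.

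Conversely, successive (R1) reversals along a path from $s$ realize every re-rooting. Distinct choices of roots give distinct sets of sources, which proves the counting formula.

By (P1)–(P3), each nonempty reachable set has a stable node, and every stable node is a sink or is pendant. So Algorithm 1 completes an elimination. A reversed edge is again affine, and its head has exactly one parent. The output therefore has the same trees as $G$, up to their roots, and hence the same re-rootings.

In Corollary 7 every edge is affine and no node is Gaussian, so the claim is Theorem 5(1). ∎

## D Proof of Theorem 8

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). An instance is a list of clauses, each consisting of three distinct Boolean variables. A solution makes exactly one variable true in each clause. We may assume that there are at least two clauses and that every variable occurs.

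**Step 1: Planting a solution.** Add a variable $t$, and two variables $a_C,b_C$ for each clause $C=\{x,y,w\}$. Replace $C$ by three *blocks*, arranged as paths:
$$x-a_C-y,\qquad w-t-b_C,\qquad a_C-b_C.$$
Require exactly one true variable in each block. This is equivalent to $x+y+w+t=1$, with $a_C=1-x-y$ and $b_C=1-w-t$. The block system has one solution with $t=1$. Its solutions with $t=0$ correspond bijectively to those of the instance.

**Step 2: The distribution.** Create one node for each occurrence of a variable in a block, labeled by that variable. Nodes labeled $t$ or $a_C$ are *centers*, and the others are *leaves*. Each block has one center, which is adjacent to its leaves.

The uniform source $Z$ selects an arrangement of the nodes into blocks. The values $0$ and $1$ both select the original arrangement. For each pair of nodes with the same label, one further value selects the arrangement in which those two nodes are exchanged.

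On $\{0,1,2\}$, define
$$Q(y\mid x)=\binom2y\frac{2^{xy}}{(1+2^x)^2},\qquad\varpi=\frac{(4,18,25)}{47}.$$
Centers are independent sources with law $\varpi$. Each leaf is drawn from $Q$ given its center in the arrangement selected by $Z$.

This model has the stated form and polynomial size. Every center label occurs at least twice, so every leaf has several parents and no edge is reversible. The product $\varpi(x)Q(y\mid x)$ is symmetric in $x$ and $y$. Given $Z$, the blocks are therefore independent stationary reversible Markov chains along their paths.

**Step 3: Its representations.** Call an order *valid* if its reverse is an elimination. Let $R$ be the set of predecessors of $Z$ in a valid order. Then $\log p(x_R,z)=\beta(z)+zu(x_R)+v(x_R)$. The values $0$ and $1$ give the same conditional law, so $u$ is constant and $Z$ is independent of $X_R$. Moving $Z$ to the front changes no conditional law. We may thus assume that $Z$ comes first.

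For a positive law $q$ on $\{0,1,2\}$, put $\chi(q)=q(0)q(2)/q(1)^2$. A conditional law has the form (2) exactly when $\chi$ is the same for all conditioning values. We have $\chi(\varpi)=25/81$ and $\chi(Q(\cdot\mid x))=1/4$. The two-step kernel satisfies
$$Q^2(y\mid x)\propto\binom2yM_{x+y},\qquad M_n=225+200\cdot2^n+36\cdot4^n.$$
Here $(M_0,\dots,M_3)=(461,769,1601,4129)$, so $M_0M_2/M_1^2>1.24>M_1M_3/M_2^2$. Thus $Q^2$ does not have the form (2).

It follows that, in a valid order, the center of a three-node block never comes last in that block. In each arrangement, the first node of a block then has conditional law $\varpi$. Every other node has law $Q$, given its neighbor in the direction of the first node.

Since $25/81\ne1/4$, the set $\Gamma$ of first nodes is the same in all arrangements. It meets each block of each arrangement exactly once. Two nodes with the same label lie in different blocks. Comparing the original arrangement with the one that exchanges them shows that $\Gamma$ contains both or neither. Hence $\Gamma$ defines a solution of the block system. It also determines all conditional laws, and the resulting DAG has source set $\Gamma\cup\{Z\}$.

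Conversely, take a solution and let $\Gamma$ be the set of nodes with true labels. List $Z$, then $\Gamma$, then the remaining centers, and then the remaining leaves. By the description above, this order is valid and has $\Gamma$ as its set of first nodes. Therefore
$$|\mathcal E(P)|=1+\#\{\text{solutions of the instance}\}.$$
The DAG is identifiable exactly when the instance has no solution. ∎
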